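**Research Article**

Claude

*Autonomous unpublished manuscript*

# Optimal Component Recovery for the Partially Linear Functional Additive Model with Gaussian Curves and Nearly Tied Eigenvalues

We determine the minimax rate, in probability, for estimating the individual components of a partially linear functional additive model, up to their order, when the leading eigenvalues are only known to be $\delta\ge0$ apart. The curves and errors are Gaussian. There is a fixed number $q\ge2$ of components, each with $r\ge2$ bounded derivatives in its transformed score. For the usual normal transformation, the rate $n^{-r/(2r+1)}$ is attainable if and only if $\delta\gtrsim\sqrt{\log n/n}$, whereas estimators built on $q$ estimated principal component scores need $\delta\gtrsim n^{-1/(4r+2)}$. For $\delta=0$ the minimax rate is exactly $\sqrt{\log n}\,(\log\log n/n)^{r/(2r+1)}$, and the normal transformation is critical. A narrower normal distribution function restores the rate $n^{-r/(2r+1)}$, a wider one loses a power of $n$, and the logistic one gives $\exp(-r\sqrt{2\log n})$. All these rates follow from one theorem with matching upper and lower bounds.

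## 1. Introduction

A curve used as a predictor, such as an absorbance spectrum in the Tecator data, is usually summarized by its functional principal component (FPC) scores. One then asks how many scores affect the response and what each contributes. When two eigenvalues are close, the curves say little about the corresponding eigenfunctions, and the answers must come partly from the responses.

Müller and Yao [1] introduced regression models that are additive in the FPC scores. Zhu, Yao, and Zhang [2] mapped the scores into $[0,1]$ by a distribution function and selected components by penalization. Hu, Feng, and Xue [3] added scalar covariates and obtained the partially linear functional additive model (PLFAM)
$$
Y=Z^\top\beta+\sum_{k=1}^q f_k(\zeta_k)+\varepsilon,\qquad \zeta_k=\Psi\big(\langle X,\phi_k\rangle/\sqrt{\lambda_k}\big). \tag{1}
$$
Here $(\lambda_k,\phi_k)$ are the eigenpairs of the covariance operator $\Gamma$ of $X$, and [3] takes $\Psi$ to be the standard normal distribution function $\Phi$. Using the smooth-threshold estimating equations of Ueki [4], they give the rate $n^{-r/(2r+1)}$ for each component, together with selection consistency. Wong, Li, and Zhu [5] treated multivariate curves and a diverging number of scores.

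The rate $n^{-r/(2r+1)}$ is the classical one for observed regressors [6]. To handle estimated scores, [2] and [5] impose spacing conditions on the eigenvalues. Lower bounds such as those of Wahl [7] show that spacing is needed to learn the eigenfunctions from Gaussian curves alone. The conditions listed in [3], however, contain no spacing requirement, and the transformation $\Psi$ is introduced there as a normalization that loses no generality. This raises two questions. Can any method achieve the componentwise conclusions of [3] uniformly over small gaps? Does the answer depend on $\Psi$?

With tied eigenvalues, (1) becomes an additive index model with unknown orthogonal directions. Chen [8] and Nicoleris and Yatracos [9] obtained dimension-free rates for the *sum* of the components in such models. Lin and Kulasekera [10] and Yuan [11] studied identifiability of the individual components, where linear and quadratic terms are the obstruction. Balasubramanian, Fan, and Yang [12] estimated the directions when the mean third derivative of every link is bounded away from zero. None of these results gives a rate for the components over a whole smoothness ball. Bounded components cannot be linear unless they vanish, but they can be linear outside an event of tiny probability, and $\Psi$ decides how tiny.

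In this article we find that rate for Gaussian curves and errors and fixed $q\ge2$. The result covers every gap $\delta\in[0,1]$ and a class of transformations containing the normal and logistic ones, and the bounds match up to constants. For $q\ge3$, in the regimes where the rate is slower than $n^{-r/(2r+1)}$, we show that it is also the smallest signal size at which the active components can be counted. To our knowledge these rates are new. They are uniform statements and do not conflict with limits taken at one fixed law with distinct eigenvalues.

Several tools are borrowed. The estimator uses Gaussian integration by parts as in [12, 13], joint diagonalization as in [14], and minimax linear weights as in [15, 16]. The lower bound uses the chi-square mixture method [17]. Nearly orthogonal rotated bumps also underlie the logarithmic price of an unknown orientation in pointwise estimation; see Serdyukova [18]. Our main additions are a test function that recovers the linear and quadratic parts of a component from its behavior in the tails, and a construction showing that this cannot be improved.

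Section 2 presents the criterion and the main results, and Section 3 completes the estimator. Section 4 evaluates the rate for particular transformations. Section 5 discusses limitations, and the Appendix contains the proofs.

## 2. Methodology and Main Results

We observe $n$ independent copies of $(Y,Z,X)$ from (1), with $Z\in\mathbb R^p$ and $X\in L^2[0,1]$. Write $g_k=f_k\circ\Psi$. The $k$th component is the function $G_k(x)=g_k(\langle x,\phi_k\rangle/\sqrt{\lambda_k})$.

If eigenvalues are tied, the eigenbasis is part of the parameter and the order of the components has no meaning. An estimator is therefore a finite list $\hat G$ of functions of the curve. We extend all lists by zeros and use the loss
$$
\mathcal L(\hat G,G)=\min_\pi\max_k\|\hat G_{\pi(k)}-G_k\|_{L^2(P_X)}, \tag{2}
$$
where $\pi$ ranges over permutations of the positive integers.

Let $r$ be the smoothness of the $f_k$ and $\delta$ a lower bound on the gaps; precise conditions are in Section 2.2. Define
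$$
\mu(s)=\frac{\Psi'(s)}{1-\Psi(s)},\qquad \tau(s)=\mu(s)\{1-\Psi(s)\}^r,\qquad \rho_n=n^{-r/(2r+1)},
$$
$$
\theta=\max\{(1+n\delta^2)^{-1/2},\rho_n\},\qquad t=1+\theta\sqrt{\log n},\qquad L=1+\log t .
$$
Informally, $\theta$ is the angular uncertainty left by the curves, and $\tau(s)$ is the largest slope of a component that is linear on $[-s,s]$. Let $T$ be the largest solution of
$$
n\theta^2\tau(T)^2\{1-\Phi(T)\}=t^2L, \tag{3}
$$
which exists for large $n$. We abbreviate $h=1-\Psi(T)$, $H=1-\Phi(T)$ and $\tau=\tau(T)$. The minimax rate will be
$$
R_n=\rho_n+\theta\tau. \tag{4}
$$

**2.1. Joint Diagonalization Criterion.** We first consider the reduced model
$$
\tilde Y=m(W)+\varepsilon,\qquad m(x)=\sum_{k=1}^qg_k(u_k^\top x),\qquad W\sim N(0,I_d). \tag{5}
$$
Here $d\ge q$, the $u_k$ are orthonormal, and $|u_k-e_k|\le A\theta$, where $e_k$ is the $k$th coordinate vector and $A$ is a constant. Section 3 brings the data close to this form.

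Fix $\omega\in C_c^\infty(1,2)$ such that $\int\omega(x)x^{-1}dx=1$ and $\int\omega(x)x^jdx=0$ for $0\le j\le r-2$. It exists because these powers are linearly independent. Fix a smooth function $\vartheta$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, with $\vartheta-1/2$ odd. Put
$$
\psi(s)=\frac{1-\Psi(s)}h,\qquad \nu(s)=\frac{\omega(\psi(s))}{\int\omega(\psi(x))dx},\qquad \kappa(s)=\vartheta(s)\int_s^\infty(x-s)\nu(x)dx. \tag{6}
$$
For a unit vector $w$ and $x\in\mathbb R^d$, write $s=w^\top x$ and $y=x-sw$. With $\varphi=\Phi'$, define
$$
K_w(x)=-\frac{\kappa'''(s)ww^\top-\kappa''(s)(wy^\top+yw^\top)+\kappa'(s)(yy^\top+ww^\top-I_d)}{\varphi(s)} . \tag{7}
$$
We shall see that the matrices $B(w)=E\{\tilde YK_w(W)\}$ are all diagonal in the true frame. Let $\hat B(w)$ be the corresponding sample mean, and let $\hat m$ be the preliminary estimator of $m$ given in Section 3.

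Let $\mathcal V$ be the set of orthogonal matrices $V=(v_1,\dots,v_d)$ with $|v_k-e_k|\le A\theta$ for $k\le q$. Let $\mathcal W$ be the set of unit vectors within $A\theta$ of some $\pm e_k$, $k\le q$. Write $\Pi_l$ for conditional expectation given $v_l^\top W$ under $N(0,I_d)$. We minimize over $\mathcal V$ the criterion
$$
\hat J(V)=\Big\|\hat m-\sum_{l=1}^d\Pi_l\hat m\Big\|+\sup_{w\in\mathcal W}\big\|\operatorname{off}\{V^\top\hat B(w)V\}\big\|_F . \tag{8}
$$
Here $\operatorname{off}$ sets the diagonal to zero. An unlabeled norm of a function on $\mathbb R$ or $\mathbb R^d$ is its $L^2$ norm under the standard normal law. The estimated components are $\Pi_1\hat m,\dots,\Pi_d\hat m$, computed at a minimizer $\hat V$.

**2.2. Asymptotic Properties.** Fix integers $p\ge1$, $q\ge2$, $r\ge2$ and constants $D>0$, $\sigma>0$, $M\ge q^2+p$. We use the following conditions.

(C1) $\Psi$ is a fixed $C^\infty$ distribution function with a positive, even density. As $s\to\infty$, $1/\mu(s)=O(1)$, $\mu(s)=O(s)$, $\mu'=o(\mu^2)$, and $\mu^{(j)}=O(\mu^{j+1})$ for each $j\ge2$.

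(C2) $X$ is centered Gaussian, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ satisfying $\lambda_q\ge1$, $\sum_k\lambda_k\le M$, and $\lambda_k-\lambda_{k+1}\ge\delta$ for $k\le q$.

(C3) $f_k\in C^r[0,1]$, $\max_{0\le j\le r}\|f_k^{(j)}\|_\infty\le D$, and $Ef_k(\zeta_k)=0$. Zero components are allowed.

(C4) $\varepsilon\sim N(0,\sigma^2)$ is independent of $(X,Z)$, $|Z|\le M$, and $E\operatorname{Cov}(Z\mid X)\succeq M^{-1}I_p$.

Let $\mathcal P(\delta)$ be the resulting class of models, with $\beta$ unrestricted. In each theorem, $\alpha\in(0,1)$ is arbitrary, and the assertions hold for all $n\ge n_0$ and all $\delta\in[0,1]$. The positive constants $c,C,n_0$ depend only on $\alpha$, $\Psi$ and the fixed quantities above.

**Theorem 1.** *Suppose that (C1)–(C4) hold.*

*(i) Under every model in $\mathcal P(\delta)$, with probability at least $1-\alpha$, the estimators of Section 3 satisfy*
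$$
\mathcal L(\hat G,G)\le CR_n,\qquad \Big\|\hat m\circ W-\sum_kG_k\Big\|_{L^2(P_X)}\le C\rho_n,\qquad|\hat\beta-\beta|\le Cn^{-1/2}.
$$

*(ii) Every estimator $\hat G$ satisfies*
$$
\sup_{\mathcal P(\delta)}P\{\mathcal L(\hat G,G)>cR_n\}\ge1-\alpha .
$$

Thus small gaps leave the rates for $\beta$ and for the sum unchanged, and affect only the decomposition of the sum. The next result concerns selection.

**Theorem 2.** *Suppose that (C1)–(C4) hold.*

*(i) If every nonzero component has norm at least $CR_n$, then, with probability at least $1-\alpha$, Step 5 of Section 3 retains exactly the entries matched with nonzero components. In particular, it finds their number.*

*(ii) Let $q\ge3$ and $\theta\tau\ge c_0\rho_n$ for a fixed $c_0>0$, on which $c$ and $n_0$ may depend. For every estimator of the number of nonzero components, there is a model in $\mathcal P(\delta)$ whose nonzero components all have norm at least $cR_n$ and under which the estimator errs with probability at least $1-(q-1)^{-1}-\alpha$.*

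Call an estimator *two-step* if it has $q$ entries $\hat G_l(x)=\hat g_l(\langle x,\hat\phi_l\rangle)$ whose directions $\hat\phi_l$ are chosen without the responses. The functions $\hat g_l$ may depend on all the data. This class includes the estimator of [3] with $q$ scores, under any tuning.

**Theorem 3.** *Under (C1)–(C4), every two-step estimator satisfies*
$$
\sup_{\mathcal P(\delta)}P\{\mathcal L(\hat G,G)>c(1+n\delta^2)^{-1/2}\}\ge1-\alpha .
$$

## 3. Issues in Implementation

**3.1. Computational Algorithm.** Steps 1 and 2 use the first $n_1=\lfloor n/2\rfloor$ observations. The later steps use the others.

*Step 1.* Compute the eigenpairs $(\hat\lambda_j,\hat\phi_j)$ of $\hat\Gamma=n_1^{-1}\sum_iX_i\otimes X_i$. Put $d=\#\{j:\hat\lambda_j\ge1/2\}$ and $W(x)=(\langle x,\hat\phi_j\rangle/\hat\lambda_j^{1/2})_{j\le d}$. If $d\notin[q,4M]$, return zero estimates.

*Step 2.* Let $\mathcal G$ be the set of functions $f\circ\Psi$ with $f$ as in (C3). For each $j\le p$, choose weights $\varpi_i$ minimizing
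$$
\sum_i\varpi_i^2+\sup_{g\in\mathcal G,\ \|\phi\|_{L^2[0,1]}\le1}\Big\{\sum_i\varpi_i\,g(\langle X_i,\phi\rangle)\Big\}^2\quad\text{subject to}\quad\sum_i\varpi_iZ_i=e_j. \tag{9}
$$
Put $\hat\beta_j=\sum_i\varpi_iY_i$, or $\hat\beta_j=0$ if the constraint is infeasible.

*Step 3.* Put $W_i=W(X_i)$ and $\tilde Y_i=Y_i-Z_i^\top\hat\beta$. Let $\mathcal N$ be a smallest $\rho_n$-net, for $\|\cdot\|$, within the class of functions $\sum_{k\le q}g_k(u_k^\top x)$ with $g_k\in\mathcal G$ and orthonormal $u_k\in\mathbb R^d$. Let $\hat m$ be the least squares estimator over $\mathcal N$.

*Step 4.* Minimize (8) and put $\hat G_l=(\Pi_l\hat m)\circ W$ for $l\le d$.

*Step 5.* For selection, discard the entries with $\|\Pi_l\hat m\|\le C_1R_n$.

**3.2. Selection of the Tuning Parameters.** The location $T$ is given by (3). The constants $A$ and $C_1$ depend on $\alpha$ and are chosen in the proof of Theorem 1(i). The value $\delta=0$ is always valid and requires no knowledge of the gaps. For that value one may take $A=2$, which removes the constraints in $\mathcal V$ and $\mathcal W$ and makes Steps 1–4 independent of $\alpha$.

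## 4. Application to Particular Transformations

The normal hazard satisfies $\mu(s)=s+O(1/s)$ and $\mu'=\mu(\mu-s)$. The logistic hazard equals the logistic distribution function. Both transformations therefore satisfy (C1), as do their rescalings.

**Corollary 4.** *Under (C2)–(C4) with $\Psi=\Phi$, the minimax rate is*
$$
R_n\asymp t\Big(\frac{1+\log t}{n}\Big)^{r/(2r+1)},\qquad t\asymp1+\sqrt{\frac{\log n}{1+n\delta^2}} .
$$
*Hence the rate $\rho_n$ is attainable if and only if $\delta\gtrsim\sqrt{\log n/n}$. A two-step estimator can attain it only if $\delta\gtrsim n^{-1/(4r+2)}$.*

Indeed, $\mu(T)\asymp T\asymp\sqrt{\log n}$ by (A.1) below, and $H=h$. With $x=\theta\sqrt{\log n}$, equation (3) gives
$$
\theta\tau\asymp x\{t^2L/(nx^2)\}^{r/(2r+1)} .
$$
This is of order $t(L/n)^{r/(2r+1)}$ for $x\ge1/2$, and is $O(\rho_n)$ otherwise. The last assertion follows from Theorem 3. The calculation also shows that the rate condition in Theorem 2(ii) holds whenever $n\delta^2\le\log n$.

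Now let $\delta=0$, so that $\theta=1$, $t\asymp T$ and $L\asymp\log\log n$. For $\Psi(s)=\Phi(s/\sqrt v)$, Mills' ratio gives $H\asymp T^{v-1}h^v$. Thus $h^{2r+v}\asymp L/(nT^{v-1})$ and $\tau\asymp Th^r$. For $\Psi(s)=(1+e^{-s})^{-1}$ we have $\tau\asymp e^{-rT}$, and (3) becomes $(T+2r)^2=2\log n+O(\log\log n)$. This gives Table 1.

TABLE 1: Minimax rates for the components under (C2)–(C4) with $\delta=0$.

| Transformation | Minimax rate |
|---|---|
| $\Phi(s/\sqrt v)$, $0<v<1$ | $n^{-r/(2r+1)}$ |
| $\Phi(s)$ | $(\log n)^{1/2}\,(\log\log n/n)^{r/(2r+1)}$ |
| $\Phi(s/\sqrt v)$, $v>1$ | $(\log n)^{(3r+v-rv)/(4r+2v)}\,(\log\log n/n)^{r/(2r+v)}$ |
| $(1+e^{-s})^{-1}$ | $\exp(-r\sqrt{2\log n})$ |

In every row the sum of the components is estimable at rate $n^{-r/(2r+1)}$, and no two-step estimator is uniformly consistent for the components.

## 5. Concluding Remarks

In the Gaussian PLFAM with fixed $q\ge2$, the componentwise rate of [3] extends to gaps of order $\sqrt{\log n/n}$ and no further. Reaching this limit requires using the responses to choose the directions. The transformation is a substantive assumption, because smoothness on $[0,1]$ prescribes how quickly a component flattens in the tails. The faster rate in the first row of Table 1 is thus obtained under a stronger assumption.

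We have not treated non-Gaussian curves, discretely observed curves or growing $q$. The estimator uses $r$, $D$ and $q$, and we do not claim that it is computationally efficient.

## Appendix

### Proofs of the Main Results

Throughout, $n$ is large. All constants and all $o(\cdot)$ and $O_p(\cdot)$ statements are uniform in $\delta$ and in the model.

By (C1), $e^{-Cs^2}\le\tau(s)\le e^{-cs}$ for large $s$. Since $(\log\tau(s))'=\mu'/\mu-r\mu$, the function $\tau(\cdot)$ is eventually decreasing. Also $n^{-1}\le t^2L/(n\theta^2)\le n^{-1/(4r+2)}$. Hence (3) is solvable, and
$$
T\asymp\sqrt{\log n},\quad H\le n^{-c},\quad\tau\le e^{-c\sqrt{\log n}},\quad nH\ge\tau^{-2},\quad\varphi(T)\asymp TH. \tag{A.1}
$$
As $1/\mu$ is bounded on $[0,\infty)$ and $(1/\mu)'\to0$, we have $\mu(s)/\mu(T)\to1$ uniformly on $|s-T|\le1/\mu(T)$. Since $\psi'=-\mu\psi$ and $\psi(T)=1$, it follows that, on $\{1/2\le\psi\le2\}$,
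$$
|s-T|\le1/\mu(T),\qquad\mu(s)=\mu(T)\{1+o(1)\},\qquad|\psi^{(j)}(s)|\le C_j\mu(T)^j. \tag{A.2}
$$
Every $g\in\mathcal G$ satisfies $|g|\le D$ and $|g'(s)|+|g''(s)|\le Ce^{-c|s|}$. Its reflection $\check g(s)=g(-s)$ also belongs to $\mathcal G$.

Let $\mathrm{He}_j$ be the orthonormal Hermite polynomials. Write $g=\sum_{j\ge1}g[j]\mathrm{He}_j$ and $g^+=\sum_{j\ge3}g[j]\mathrm{He}_j$. For unit vectors $u,v$ and standard normal $W$,
$$
E\{\mathrm{He}_j(u^\top W)\mid v^\top W\}=(u^\top v)^j\,\mathrm{He}_j(v^\top W). \tag{A.3}
$$
Finally, the triangle inequality and the bound $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P,Q)$ give
$$
\big|\|F\|_{L^2(P)}-\|F\|_{L^2(Q)}\big|\le\|F\|_\infty\,\mathrm{KL}(P,Q)^{1/2}. \tag{A.4}
$$

**Lemma A.1.** *(a) There is a function $\mathcal E\geq0$, supported on $[-1,T]$, such that $\|\mathcal E\|_\infty\le C/H$, $\|\mathcal E\|^2\le C/H$, and $|\kappa^{(j)}|/\varphi\le CT^{j-2}\mathcal E$ for $1\le j\le4$.*

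*(b) Put $b(g)=-\int g\kappa'''$. For $g\in\mathcal G$,*
$$
|g[1]|+|g[2]|\le C\{|b(g)|+|b(\check g)|+\tau+\|g^+\|\}.
$$

*Proof.* By (A.2) and a change of variables, the denominator of $\nu$ in (6) equals $\{1+o(1)\}/\mu(T)$. Hence $\nu$ is supported on $[T-C,T]$, and
$$
\int\nu=1,\qquad\int|\nu|\le C,\qquad|\nu^{(j)}|\le C_jT^{j+1},\qquad\bar s:=\int s\nu(s)ds=T+O(1).
$$
For $g=f\circ\Psi\in\mathcal G$, Taylor's formula and the vanishing moments of $\omega$ give
$$
\Big|\int g'\nu\Big|\le C\mu(T)h\Big|\int f'(1-hx)\omega(x)dx\Big|\le C\mu(T)h^r=C\tau. \tag{A.5}
$$

(a) The support of $\kappa$ lies in $[-1,T]$. On $[-1,1]$ we have $\kappa(s)=\vartheta(s)(\bar s-s)$, so its derivatives are $O(T)$. On $[1,T]$ we have $|\kappa'|\le C$ and $\kappa''=\nu$. Thus, with $z=T(T-s)$,
$$
|\kappa^{(j)}(s)|\le CT^{j-1}(1+z),\qquad1\le j\le4.
$$
Take $\mathcal E(s)=T(1+z)/\varphi(s)$ on $[-1,T]$. On this interval $\varphi(s)\ge\varphi(T)e^{z/4}\ge cTHe^{z/4}$. This bounds $\|\mathcal E\|_\infty$, and gives $\|\mathcal E\|^2\le CH^{-1}\int_0^\infty(1+z)^2e^{-z/4}dz$.

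(b) We have $\kappa''=\nu-(s\vartheta)''+\bar s\vartheta''$. Therefore
$$
b(g)=\int g'\nu-\Lambda_1(g)+\bar s\Lambda_2(g),\qquad\Lambda_1(g)=-\int g\,(s\vartheta)''',\quad\Lambda_2(g)=-\int g\,\vartheta'''.
$$
The functions $(s\vartheta)'''$ and $\vartheta'''$ are fixed and supported on $[-1,1]$, so $\Lambda_1$ and $\Lambda_2$ are bounded for $\|\cdot\|$. The first function is odd and the second is even. Adding and subtracting $b(g)$ and $b(\check g)$, and using (A.5) and $\bar s\ge1$, we get
$$
|\Lambda_1(g)|+|\Lambda_2(g)|\le|b(g)|+|b(\check g)|+C\tau .
$$
Integration by parts gives $\Lambda_1(g)=g[1]+\Lambda_1(g^+)$ and $\Lambda_2(g)=-\sqrt2\,g[2]+\Lambda_2(g^+)$, which proves (b). □

Let $J(V)$ denote (8) with $m$ and $B$ in place of $\hat m$ and $\hat B$. In the next two lemmas, model (5) holds with $g_k\in\mathcal G$ and $d\le4M$, and constants may depend on $A$. Write $G_k^*(x)=g_k(u_k^\top x)$, and let $\mathcal L_0$ be the loss (2) computed with $\|\cdot\|$.

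**Lemma A.2.** *We have $\min_{\mathcal V}J=0$. For every $V\in\mathcal V$,*
$$
\mathcal L_0\big((\Pi_lm)_l,\,G^*\big)\le C\{J(V)+\theta\tau\}.
$$

*Proof.* Let $k_w(x)=(2\pi)^{-(d-1)/2}\kappa(s)e^{-|y|^2/2}$, a Schwartz function. Differentiation shows that $K_w$ times the $N(0,I_d)$ density equals $-\nabla^2\partial_wk_w$. For bounded $g$ and a unit vector $u$, it follows that
$$
E\{g(u^\top W)K_w(W)\}=-\int g(u^\top x)\,\nabla^2\partial_wk_w(x)\,dx .
$$
Integrating along a direction orthogonal to $u$ shows that this symmetric matrix annihilates that direction. It is therefore a multiple of $uu^\top$. For the same reason it vanishes when $w\perp u$. When $w=u$ it equals $b(g)uu^\top$, because $y$ is independent of $s$, with mean zero and covariance $I_d-ww^\top$.

Thus $J(U)=0$ for any orthogonal matrix $U$ with first columns $u_1,\dots,u_q$, and such a matrix lies in $\mathcal V$. Moreover,
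$$
B(u_k)=b(g_k)u_ku_k^\top,\qquad B(-u_k)=b(\check g_k)u_ku_k^\top. \tag{A.6}
$$
For a unit vector $w$ we have $\|\operatorname{off}(V^\top ww^\top V)\|_F^2=1-\sum_l(w^\top v_l)^4$. Hence
$$
1-\max_l(w^\top v_l)^2\le\|\operatorname{off}(V^\top ww^\top V)\|_F^2\le2\{1-\max_l(w^\top v_l)^2\}. \tag{A.7}
$$
Put $c_{kl}=u_k^\top v_l$, and let $l(k)$ attain $c_k=\max_lc_{kl}^2$. Put $s_k=(1-c_k)^{1/2}$, so that $s_k\le|u_k-v_k|\le2A\theta$. Since $\pm u_k\in\mathcal W$, (A.6) and (A.7) give
$$
s_k\{|b(g_k)|+|b(\check g_k)|\}\le2J(V). \tag{A.8}
$$

Now fix a degree $j\ge3$. The part of $m$ of Hermite degree $j$ has squared norm $\sum_kg_k[j]^2$. Note that $\sum_kc_{kl}^2\le1$ and $\sum_lc_{kl}^2=1$. By (A.3) and the Cauchy–Schwarz inequality, the image of this part under the orthogonal projection $\sum_l\Pi_l$ has squared norm
$$
\sum_l\Big(\sum_kg_k[j]c_{kl}^j\Big)^2\le\sum_l\sum_kg_k[j]^2c_{kl}^{2j-2}\le\sum_kg_k[j]^2c_k^{j-2}.
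$$
As $1-c_k^j\le3(1-c_k^{j-2})$ for $j\ge3$, summing over $j$ yields
$$
s_k^2\|g_k^+\|^2\le\sum_{j\ge3}g_k[j]^2(1-c_k^j)\le3J(V)^2. \tag{A.9}
$$
Combining (A.8), (A.9) and Lemma A.1(b), we obtain
$$
\|G_k^*-\Pi_{l(k)}G_k^*\|^2=\sum_{j\ge1}g_k[j]^2(1-c_k^j)\le2s_k^2(g_k[1]^2+g_k[2]^2)+3J(V)^2\le x_0^2,
$$
where $x_0=C\{J(V)+\theta\tau\}$.

If $c_k\le1/2$, this implies $\|G_k^*\|\le\sqrt2x_0$. On $\mathcal K=\{k:c_k>1/2\}$ the map $l(\cdot)$ is injective, because $\sum_kc_{kl}^2\le1$. The function $m^\circ=\sum_{k\in\mathcal K}\Pi_{l(k)}G_k^*$ is within $\sqrt2qx_0$ of $m$. Furthermore, $\Pi_lm^\circ$ equals $\Pi_{l(k)}G_k^*$ if $l=l(k)$ with $k\in\mathcal K$, and is zero otherwise. Match $k\in\mathcal K$ with $l(k)$, and match all other entries with zeros. The resulting loss is at most $(1+\sqrt2q)x_0$. □

**Lemma A.3.** *For $n-n_1$ observations from (5), $\|\hat m-m\|=O_p(\rho_n)$ and $\sup_{\mathcal V}|\hat J-J|=O_p(R_n)$.*

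*Proof.* A $C^r[0,1]$ ball has supremum-norm entropy $O(\rho^{-1/r})$ at radius $\rho$ [19, Theorem 2.7.1], and the members of $\mathcal G$ are uniformly Lipschitz. Hence $\log|\mathcal N|\le C(\rho_n^{-1/r}+\log n)\le Cn\rho_n^2$.

For $m_1\in\mathcal N$, the variable $(\tilde Y-m_1(W))^2-(\tilde Y-m(W))^2$ has mean $\|m-m_1\|^2$. For $j\ge2$ its $j$th absolute moment is at most $j!C^j\|m-m_1\|^2$. By Bernstein's inequality and a union bound, with probability $1-o(1)$ all the sample means are within $\|m-m_1\|^2/2+C\rho_n^2$ of their expectations. This proves the first assertion.

Write $K_w=K_w^0ww^\top+K_w^1$, where $K_w^0=-\kappa'''(s)/\varphi(s)$. Let $F(w)$ be the centered sample mean of $\tilde Y$ times either $T^{-1}K_w^0$ or one entry of $K_w^1$. We claim that
$$
E\sup_{\mathcal W}|F|\le C\sqrt{L/(nH)}. \tag{A.10}
$$
When $w$ moves at unit speed on the sphere, $|\dot s|\le|y|$ and $|\dot y|\le|y|+|s|$. Lemma A.1(a) gives $|(\kappa^{(j)}/\varphi)'|\le CT^{j-1}\mathcal E$ for $1\le j\le3$. Therefore the uncentered summands of $F(w)$, and those of $T^{-1}$ times any unit directional derivative of $F$, are bounded by
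$$
\xi^*=C(1+|\varepsilon|)\,\mathcal E(s)\,(1+|y|)^3 .
$$
Put $p_n=2dL$, so that $4\le p_n=O(\log\log n)$. Since $\varepsilon$, $s$ and $y$ are independent, $\|\xi^*\|_{L^2}\le CH^{-1/2}$ and $\|\xi^*\|_{L^{p_n}}\le Cp_n^2H^{-1+1/p_n}$.

We use Rosenthal's inequality in the following form [20, Theorem 4.1]. For $N$ independent copies of a centered variable $\xi$ and $p_n\ge2$,
$$
\Big\|\sum_i\xi_i\Big\|_{L^{p_n}}\le C\big(\sqrt{p_nN}\,\|\xi\|_{L^2}+p_nN^{1/p_n}\|\xi\|_{L^{p_n}}\big),
$$
with an absolute constant $C$. Together with (A.1), this gives, for every unit vector $w$,
$$
\|F(w)\|_{L^{p_n}}+T^{-1}\|\nabla F(w)\|_{L^{p_n}}\le C\big\{\sqrt{p_n/(nH)}+p_n^3(nH)^{-3/4}\big\}\le C\sqrt{L/(nH)} .
$$
Cover $\mathcal W$ by at most $Ct^d$ geodesic balls of radius $1/T$. On each ball, the rescaled Sobolev embedding $W^{1,2d}\subset L^\infty$ and Jensen's inequality give
$$
\sup|F|\le C\big\{(\operatorname{ave}|F|^{p_n})^{1/p_n}+T^{-1}(\operatorname{ave}|\nabla F|^{p_n})^{1/p_n}\big\},
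$$
where the averages are over the ball and $C$ depends only on $d$. Take $p_n$th moments and sum over the balls. Since $(Ct^d)^{1/p_n}$ is bounded, (A.10) follows.

By (A.7), $\|\operatorname{off}(V^\top ww^\top V)\|_F\le C\theta$ for $V\in\mathcal V$ and $w\in\mathcal W$. Consequently,
$$
\sup_{\mathcal V}|\hat J-J|\le\|\hat m-m\|+O_p\big\{(1+T\theta)\sqrt{L/(nH)}\big\}.
$$
The last term is $O_p(\theta\tau)$ by (3). □

**Lemma A.4.** *Under (C1)–(C4), $|\hat\beta-\beta|=O_p(n^{-1/2})$.*

*Proof.* Since $\lambda_k\ge1$ for $k\le q$, each $G_k$ belongs to the class in (9). Given the covariates, the mean squared error of $\hat\beta_j$ is therefore at most $\sigma^2+q^2$ times the minimum in (9). It suffices to exhibit feasible weights with value $O_p(1/n)$.

Put $\tilde Z_i=Z_i-E(Z_i\mid X_i)$ and $\hat\Omega=n_1^{-1}\sum_iZ_i\tilde Z_i^\top$. By (C4), $\|\hat\Omega^{-1}\|_{\rm op}\le2M$ with probability $1-o(1)$. On this event the weights $\varpi_i=n_1^{-1}\tilde Z_i^\top\hat\Omega^{-1}e_j$ are feasible and $\sum_i\varpi_i^2\le C/n$.

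Let $F$ be a fixed $1$-Lipschitz function with $F(0)=0$. We use symmetrization and the contraction principle [21, Theorem 4.12], which states that applying $1$-Lipschitz maps fixing zero to the coordinates at most doubles an absolute Rademacher average. With independent signs $\epsilon_i$, they give
$$
E\sup_{\|\phi\|_{L^2[0,1]}\le1}\Big|\sum_i\tilde Z_iF(\langle X_i,\phi\rangle)\Big|\le CE\Big\|\sum_i\epsilon_iX_i\Big\|_{L^2[0,1]}\le C\sqrt n .
$$
The same bound is immediate for $F\equiv1$. Every $g\in\mathcal G$ can be written as
$$
g(s)=g(0)+g'(0)s+\int_0^\infty\{g''(x)(s-x)_++g''(-x)(-s-x)_+\}dx,
$$
with $|g''(\pm x)|\le Ce^{-cx}$. The bound therefore persists with an additional supremum over $g\in\mathcal G$. This controls the second term in (9). □

*Proof of Theorem 1(i).* We have $E\|\hat\Gamma-\Gamma\|_{\rm HS}^2\le3M^2/n_1$. By Lemma A.4 there is $A_0\ge1$ such that, with probability at least $1-\alpha/2$,
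$$
\|\hat\Gamma-\Gamma\|_{\rm HS}+|\hat\beta-\beta|\le A_0n^{-1/2}.
$$
Condition on a first half-sample with this property. Weyl's inequality gives $q\le d\le4M$. The vector $W=W(X)$ is centered Gaussian with covariance $I_d+O(n^{-1/2})$.

Complete the $\hat\phi_j$ to an orthonormal eigenbasis of $\hat\Gamma$, and put $a_{kj}=\langle\phi_k,\hat\phi_j\rangle$. For $k\le q$,
$$
\sum_j(\hat\lambda_j-\lambda_k)^2a_{kj}^2=\|(\hat\Gamma-\Gamma)\phi_k\|_{L^2[0,1]}^2\le A_0^2/n. \tag{A.11}
$$
It follows, without any gap condition, that
$$
\sum_{j>d}a_{kj}^2\le C/n,\qquad\sum_{j\le d}(\hat\lambda_j^{-1/2}-\lambda_k^{-1/2})^2a_{kj}^2\le C/n .
$$
The vectors $(a_{kj})_{j\le d}$, $k\le q$, thus have Gram matrix $I_q+O(1/n)$. Orthonormalizing them gives $u_1,\dots,u_q$ with
$$
E\big(\langle X,\phi_k\rangle/\sqrt{\lambda_k}-u_k^\top W\big)^2\le C/n. \tag{A.12}
$$
If $\sqrt n\,\delta\ge2A_0$, then $|\hat\lambda_j-\lambda_k|\ge\delta/2$ for $j\ne k$, and (A.11) gives $\min_\pm|u_k\pm e_k|\le C\theta$. Otherwise $\theta$ is bounded below and this inequality is trivial. Replacing $(u_k,g_k)$ by $(-u_k,\check g_k)$ where necessary, we obtain $|u_k-e_k|\le A\theta$. This fixes $A$.

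Let $P'$ be the conditional law of the second half-sample $(W_i,\tilde Y_i)$, and let $Q'$ be its law under (5) with these $u_k$ and $g_k$. The chain rule, convexity of the divergence and (A.12) give
$$
\mathrm{KL}(P',Q')\le Cn\|\operatorname{Cov}(W)-I_d\|_F^2+\frac n{2\sigma^2}E\Big\{\sum_kG_k(X)-m(W)+Z^\top(\beta-\hat\beta)\Big\}^2\le C_2 .
$$
By data processing, $P'(E)\le(C_2+\log2)/\log\{1/Q'(E)\}$ for every event $E$.

Since $J(\hat V)\le2\sup_{\mathcal V}|\hat J-J|$, Lemmas A.2 and A.3 show that the event
$$
\mathcal L_0\big((\Pi_l\hat m)_l,G^*\big)\le C_1R_n,\qquad\|\hat m-m\|\le C_1\rho_n \tag{A.13}
$$
fails with arbitrarily small $Q'$-probability when $C_1$ is large. Choose $C_1$ so that it fails with $P'$-probability at most $\alpha/2$.

All functions in (A.13) are bounded by $qD$. By (A.4) and (A.12), passing to the norm of $L^2(P_X)$ and to the true components adds $O(n^{-1/2})$. This proves (i). □

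The lower bound uses components that are exactly linear outside a rare event.

**Lemma A.5.** *There are $\eta_0\in(0,1]$ and an odd $1$-Lipschitz function $\ell=\ell_n$ such that $\eta\tau\ell\in\mathcal G$ whenever $|\eta|\le\eta_0$. The function $\bar\ell(s)=s-\ell(s)$ satisfies*
$$
|\bar\ell(s)|\le(|s|-T)_+,\qquad\|\bar\ell\|^2\le CH/T^2,\qquad\|\bar\ell'\|^2\le2H .
$$

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1/2]$ and one on $[1,\infty)$. Define $\ell(0)=0$ and $\ell'(s)=\chi(\psi(|s|))$. Then $0\le\bar\ell'\le\mathbf 1\{|s|>T\}$, and the three bounds follow from $\varphi(T+x)\le\varphi(T)e^{-Tx}$ and (A.1).

Put $F=\ell\circ\Psi^{-1}$, and let $s(x)=\Psi^{-1}(1-x)$ for $0<x\le1/2$. The operator $x\,d/dx$ acts as $-\mu^{-1}d/ds$. By induction, $x^js^{(j)}(x)$ is $\mu^{-1}$ times a polynomial in the bounded ratios $\mu^{(i)}/\mu^{i+1}$, evaluated at $s(x)$. Since $\frac d{dx}F(1-x)=\chi(x/h)s'(x)$, we obtain, for $1\le j\le r$,
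$$
|F^{(j)}(1-x)|\le\frac{C\,\mathbf 1\{x\ge h/2\}}{x^j\mu(s(x))}\le\frac{C\,\mathbf 1\{x\ge h/2\}}{\tau(s(x))}\le\frac C\tau .
$$
The last step uses (A.2) and the fact that $\tau(\cdot)$ is positive and eventually decreases to zero. As $F$ is odd about $1/2$, it is centered and $\max_{0\le j\le r}\|F^{(j)}\|_\infty\le C/\tau$. □

Identify a $q$-dimensional subspace of $L^2[0,1]$ with $\mathbb R^q$. Let $\Lambda$ be diagonal with entries $1+(q-k)\delta$. For $2\le j\le q$ and $0\le a\le1/2$, let $O_a$ be the rotation through the angle $a$ that turns $e_1$ towards $(e_2+\dots+e_j)/\sqrt{j-1}$ and fixes the orthogonal complement of their plane. Put $u_k^a=O_ae_k$.

Let $P_a$ be the following model. Take $\beta=0$, let $Z$ be uniform on $\{\pm1\}^p$ and independent of $X$, and set
$$
X\sim N(0,O_a\Lambda O_a^\top),\qquad\phi_k=u_k^a,\qquad g_k=\eta\tau\,(e_1^\top u_k^a)\,\ell,\qquad0<\eta\le\eta_0 .
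$$
Then $P_a\in\mathcal P(\delta)$. For $a>0$ it has exactly $j$ nonzero components, with norms
$$
\eta\tau\|\ell\|\cos a\quad\text{(once)},\qquad\eta\tau\|\ell\|\sin a/\sqrt{j-1}\quad(j-1\text{ times}), \tag{A.14}
$$
where $\|\ell\|\to1$. For an interval $I$, let $\bar P_{j,I}$ be the average of the sample laws $P_a^n$ over $a$ uniform on $I$.

**Lemma A.6.** *Suppose that $\theta=(1+n\delta^2)^{-1/2}$. Given $\alpha$ and an integer $N\geq1$, there are constants $\gamma\in(0,1/2]$ and $\eta\in(0,\eta_0]$ with the following property. For large $n$ there is a law $Q^\circ$ such that $\mathrm{TV}(\bar P_{j,I},Q^\circ)\le\alpha/2$ for all $2\le j\le q$ and all intervals $I\subset[0,\gamma\theta]$ of length $\gamma\theta/(2N)$.*

*Proof.* Let $Q_a$ be the law under which $Z$ is as above, $X\sim N(0,\Lambda)$, and $Y=\sum_kg_k(u_k^{a\top}W)+\varepsilon$, where $W=\Lambda^{-1/2}X$.

Since $\Lambda-I_q=O(\delta)$ and $O_a-I_q=O(a)$, both $O_a\Lambda O_a^\top-\Lambda$ and $\Lambda^{-1/2}O_a^\top-O_a^\top\Lambda^{-1/2}$ are $O(a\delta)$. The $g_k$ are Lipschitz, so
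$$
\mathrm{KL}(Q_a^n,P_a^n)\le Cna^2\delta^2\le C\gamma^2\qquad(0\le a\le\gamma\theta). \tag{A.15}
$$
By Pinsker's inequality, we may fix $\gamma$ so that $\mathrm{TV}(Q_a^n,P_a^n)\le\alpha/4$. It remains to treat the averages $\bar Q_{j,I}$ of the $Q_a^n$.

Because $\sum_k(e_1^\top u_k^a)u_k^a=e_1$, the regression function under $Q_a$ is
$$
\eta\tau W_1-\Delta_a(W),\qquad\Delta_a(W)=\eta\tau\sum_k(e_1^\top u_k^a)\,\bar\ell(u_k^{a\top}W).
$$

*Case 1: $\theta\sqrt{\log n}\le1$.* Here (3) gives $n\theta^2\tau^2H\le C$. Since $\partial_au_k^a\perp u_k^a$,
$$
\|\partial_a\Delta_a\|\le C\eta\tau(\|\bar\ell\|+\|\bar\ell'\|)\le C\eta\tau\sqrt H .
$$
Hence $\mathrm{KL}(Q_a^n,Q_0^n)\le C\eta^2$. Take $Q^\circ=Q_0^n$, which does not depend on $j$, and take $\eta$ small.

*Case 2: $\theta\sqrt{\log n}>1$.* Now $t\le2\theta\sqrt{\log n}$, and (3) gives $n\tau^2\|\bar\ell\|^2\le CL$. Let $Q^\circ$ be the sample law with the same covariates and regression function $\eta\tau W_1$. For independent $a,a'$ uniform on $I$, integrating the Gaussian likelihood ratios gives
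$$
1+\chi^2(\bar Q_{j,I},Q^\circ)=E_{a,a'}\big\{E_W\exp(\Delta_a\Delta_{a'}/\sigma^2)\big\}^n. \tag{A.16}
$$
We have $|\Delta_a|\le\tau|W|$. The event $|W|>1/\tau$ contributes at most $Ce^{-1/(8\tau^2)}\le n^{-2}$ to the inner expectation. On its complement $|\Delta_a\Delta_{a'}|\le1$. The inner expectation is therefore at most $1+n^{-2}+CE_W|\Delta_a\Delta_{a'}|$.

Gaussian hypercontractivity [22, Section 11.1] states that $E|F(S)F(S')|\le\|F\|_{L^{1+|\varrho|}}^2$ for jointly normal standard variables $S,S'$ with correlation $\varrho$. The function $\bar\ell$ vanishes outside a set of probability $2H$, so Hölder's inequality yields
$$
E|\bar\ell(S)\bar\ell(S')|\le\|\bar\ell\|^2(2H)^{(1-|\varrho|)/2}.
$$
Only indices $k\le j$ occur in $\Delta_a$. For these,
$$
0\le u_k^{a\top}u_k^{a'}\le1-\{1-\cos(a-a')\}/q,
$$
while $|u_k^{a\top}u_l^{a'}|\le|a-a'|\le1/2$ for $k\ne l$. Thus $1-|\varrho|\ge c(a-a')^2$ for every relevant pair. By (A.1),
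$$
CnE_W|\Delta_a\Delta_{a'}|\le L\,z(a,a'),\qquad z(a,a')=C'\eta^2e^{-c(a-a')^2\log n}.
$$
For small $\eta$ we have $z\le1$, and convexity gives $e^{Lz}\le1+ze^L=1+etz$. The density of $a-a'$ is at most $1/|I|$. Hence (A.16) yields
$$
1+\chi^2(\bar Q_{j,I},Q^\circ)\le e^{1/n}\Big(1+\frac{C\eta^2t}{|I|\sqrt{\log n}}\Big)\le e^{1/n}\big(1+C\eta^2N/\gamma\big).
$$
The total variation distance is thus at most $\alpha/4$ for small $\eta$ and large $n$. □

*Proof of Theorem 1(ii).* Suppose first that $\theta\tau\le\rho_n$, so that $R_n\le2\rho_n$. The classical argument [23, Sections 2.6–2.7] then applies, as follows. Fix the covariate law of $P_0$, and let $\beta=0$ and $f_2=\dots=f_q=0$. Build $f_1$ from subsets of $K=\lceil n^{1/(2r+1)}\rceil$ disjoint smooth bumps of height $\eta K^{-r}$ and width $1/(4K)$ in $[1/2,3/4]$, extended oddly about $1/2$. The density of $\zeta_1$ is bounded above and below on $[1/4,3/4]$.

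The Varshamov–Gilbert lemma gives at least $2^{K/8}$ such functions with mutual distances at least $c\eta\rho_n$. Their sample divergences are at most $C\eta^2K$. For a fixed covariate law, $\mathcal L$ satisfies the triangle inequality, and between one-entry lists it is at least half the $L^2$ distance. Fano's inequality gives error probability at least $1-C\eta^2-o(1)$, which suffices for small $\eta$.

Suppose now that $\theta\tau>\rho_n$. Then $R_n\le2\theta\tau$, and $\theta=(1+n\delta^2)^{-1/2}$ because $\tau<1$. Apply Lemma A.6 with $N\ge2/\alpha$, $j=2$, and the intervals
$$
I_i=\frac{\gamma\theta}{2N}\,[2i-1,\,2i],\qquad1\le i\le N.
$$
Truncate the entries of $\hat G$ to $[-D,D]$, which does not increase the loss. Let $\hat s$ be the second largest of their norms under $N(0,\Lambda)$. Under $P_a$, by (A.4), (A.14) and (A.15), the event $\mathcal L(\hat G,G)\le cR_n$ implies
$$
\big|\hat s-\eta\tau\|\ell\|\sin a\big|\le cR_n+Cn^{-1/2}. \tag{A.17}
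$$
Let $E_i$ be the event that (A.17) holds for some $a\in I_i$. Values of $\eta\tau\|\ell\|\sin a$ from different intervals differ by at least $\eta\gamma\theta\tau/(8N)$, and $n^{-1/2}=o(\theta\tau)$. The $E_i$ are therefore disjoint when $c$ is small.

Some $i$ then has $Q^\circ(E_i)\le1/N$, and so $\bar P_{2,I_i}(E_i)\le\alpha$. Consequently, $P_a^n\{\mathcal L(\hat G,G)\le cR_n\}\le\alpha$ for some $a\in I_i$. □

*Proof of Theorem 2.* (i) Take $C=3C_1$, and note that $\|G_k^*\|=\|G_k\|_{L^2(P_X)}$. On the event (A.13), an entry matched with zero has norm at most $C_1R_n$. An entry matched with a nonzero component has norm at least $2C_1R_n$.

(ii) Since $\tau\to0$, the hypothesis implies $\theta=(1+n\delta^2)^{-1/2}$ for large $n$. It also gives $R_n\le(1+1/c_0)\theta\tau$. Apply Lemma A.6 with $N=1$ and $I=[\gamma\theta/2,\gamma\theta]$. By (A.14), every model in the mixture $\bar P_{j,I}$ has exactly $j$ nonzero components, each of norm at least $cR_n$. For some $j\in\{2,\dots,q\}$, the estimator returns $j$ with $Q^\circ$-probability at most $1/(q-1)$. Under $\bar P_{j,I}$, and hence under some model in this mixture, it is correct with probability at most $1/(q-1)+\alpha$. □

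*Proof of Theorem 3.* Put $\theta_0=(1+n\delta^2)^{-1/2}$ and take $N\ge2q/\alpha$. Use the covariate laws and eigenfunctions of $P_a$ with $j=2$ and angles $a_i=i\gamma\theta_0/N$, $1\le i\le N$. This time let $g_1=g$ be a fixed nonzero member of $\mathcal G$, and let the other components vanish. As in (A.15), for small $\gamma\le1/2$ the law of the covariate sample is within $\alpha/2$ in total variation of its law at $a=0$.

Let $\varrho$ be the correlation of $\langle X,u_1^a\rangle$ and $\langle X,\hat\phi_l\rangle$ for a new curve, with $\varrho=0$ if the latter is constant. Let $\mathcal S_l$ be the span of the projection of $\hat\phi_l$ on $\mathbb R^q$. By (A.3), and because the eigenvalues of $\Lambda$ lie in $[1,q]$,
$$
\|\hat G_l-G_1\|_{L^2(P_X)}^2\ge(1-\varrho^2)\|g\|^2\ge q^{-1}\|g\|^2\operatorname{dist}(u_1^a,\mathcal S_l)^2 .
$$
For small $c$, a loss of at most $c\theta_0$ at the angle $a_i$ therefore implies the event
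$$
E_i=\Big\{\min_{l\le q}\operatorname{dist}(u_1^{a_i},\mathcal S_l)\le\gamma\theta_0/(4N)\Big\}.
$$
These events do not involve the responses. A line can be this close to at most one of the $u_1^{a_i}$, so $\sum_i\mathbf 1_{E_i}\le q$. Some $E_i$ thus has probability at most $q/N\le\alpha/2$ at the angle $0$, and at most $\alpha$ at the angle $a_i$. □
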